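# Continuous knapsack sets with half-divisible capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the continuous ≥- and ≤-knapsack sets with positive integer data, n nonnegative unbounded integer variables, one unbounded continuous variable and m bounded ones. When the coefficients of the integer variables (the capacities) form a divisibility chain, Wolsey and Yaman proved that the convex hull is the intersection of the bounds with the hulls of $2^m$ relaxations, each having a single continuous variable. We obtain the same conclusion when each capacity divides *twice* every larger one, with no condition relating the two largest. This covers both the divisible case and the case n = 2 of Dash, Günlük and Wolsey, and it allows arbitrarily many non-dividing pairs.

If the two largest capacities also satisfy the condition, we call the capacities half-divisible. These are exactly the vectors for which the result holds whatever multiple of the largest capacity is appended. For them we give an explicit recursive description of the hulls, extended formulations of size O(n) for the relaxations, and a separation algorithm using O(mn + m log m) arithmetic operations.

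**Keywords:** continuous knapsack set, divisible capacities, convex hull, convex envelope, extended formulation.

**Mathematics Subject Classification:** 90C11, 90C57

## 1 Introduction

Fix positive integers $c_1\le\dots\le c_n$, $a_1,\dots,a_m$ and $b$. Write $M=\{1,\dots,m\}$, $S_0=S\cup\{0\}$ for $S\subseteq M$, $x(S)=\sum_{i\in S}x_i$, and
$$\mathcal B=\{(y,x)\in\mathbb R^n_+\times\mathbb R^{m+1}_+ : x_i\le a_i,\ i\in M\}.$$
Our subject is the pair of multi-item continuous knapsack sets
$$\mathcal Y_\ge=\{(y,x)\in\mathcal B: y\in\mathbb Z^n,\ cy+x(M_0)\ge b\},$$
$$\mathcal Y_\le=\{(y,x)\in\mathcal B: y\in\mathbb Z^n,\ cy\le b+x(M_0)\}.$$
Each $S\subseteq M$ gives relaxations in which $x(S_0)$ acts as a single unbounded continuous variable:
$$\mathcal Q^S_\ge=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}: cy+x(S_0)\ge b-a(M\setminus S),\ x(S_0)\ge0\},$$
$$\mathcal Q^S_\le=\{(y,x)\in\mathbb Z^n_+\times\mathbb R^{m+1}: cy\le b+a(M\setminus S)+x(S_0),\ x(S_0)\ge0\}.$$
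Such sets model, for instance, an arc that carries several commodities and whose capacity is bought in modules of sizes $c_1,\dots,c_n$. The question is for which $c$ the relaxations capture the convex hull, that is,
$$\operatorname{conv}(\mathcal Y_\ge)=\mathcal B\cap\bigcap_{S\subseteq M}\operatorname{conv}(\mathcal Q^S_\ge),\qquad \operatorname{conv}(\mathcal Y_\le)=\mathcal B\cap\bigcap_{S\subseteq M}\operatorname{conv}(\mathcal Q^S_\le).\tag{1}$$

Wolsey and Yaman [13] proved (1) for divisible capacities $c_1\mid\dots\mid c_n$. For $\nu\ge1$, consider the weaker condition
$$c_i\mid 2c_j\quad\text{whenever } i<j \text{ and } i\le n-\nu.\tag{H$_\nu$}$$
We call $c$ *half-divisible* if it satisfies (H₁). Examples are the initial segments of $1,2,5,10,20,50,\dots$ and of $2,3,6,9,18,27,\dots$. Condition (H₂) exempts in addition the pair $(c_{n-1},c_n)$.

Our main result, Theorem 4.1, is that **(1) holds under (H₂)**. The factor 2 cannot be replaced by a larger integer, and the exempt pair cannot be placed arbitrarily: (1) fails for $c=(3,4,24)$ and suitable $a,b$. More precisely, $c$ is half-divisible if and only if (1) holds for all data and all vectors $(c_1,\dots,c_n,kc_n)$, $k=1,2,\dots$.

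The case $n=1$ goes back to Magnanti, Mirchandani and Vachani [7]. Dash, Günlük and Wolsey [3] treated $n=2$ with arbitrary capacities. They showed that the continuous variables then have coefficients 0 or 1 in every facet, after scaling, and reduced the hull to sets described by Agra and Constantino [1]. They also showed that this can fail for $n=3$, and bounded the number of distinct nonzero coefficients of the continuous variables by $2^n-n$. To our knowledge, divisible capacities and $n\le2$ were the only classes for which (1) was known. Both satisfy (H₂). Under (H$_\nu$) we also obtain the bound $2^{\nu+1}$, which does not depend on $n$.

For divisible capacities, the pure integer hulls were described by Marcotte [8], Pochet and Wolsey [11] and, with upper bounds, Pochet and Weismantel [10]. Chen and Dai [2] separate over $\operatorname{conv}(\mathcal Y_\ge)$ and $\operatorname{conv}(\mathcal Y_\le)$ in time $O(mn+m\log m)$ in the divisible case, and we extend this bound to half-divisible capacities. Gupte [6] describes one- and two-sided bounded knapsack sets with superincreasing coefficients.

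Section 2 expresses the single-item hulls through convex envelopes. Section 3 proves that taking the envelope is additive on certain cones of functions. Section 4 deduces (1). Section 5 gives the inequalities, the extended formulation and the separation algorithm for half-divisible capacities. Section 6 examines capacities that violate (H₂), and Section 7 concludes.

## 2 The single-item sets and their envelopes

We use two classical results.

**Theorem 2.1.** *i) (Meyer [9]) The convex hull of a mixed-integer set defined by finitely many rational linear inequalities is a polyhedron.*

*ii) (see Rabinowitz [12]) A convex lattice polygon without interior lattice points either lies between two consecutive parallel lattice lines, or is unimodularly equivalent to* $\operatorname{conv}\{(0,0),(2,0),(0,2)\}$.

Let $f:\mathbb Z\to\mathbb R$ be bounded below by an affine function. Its *envelope* at $y\in\mathbb R^n_+$ is
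$$E_cf(y)=\sup\{\ell(y):\ \ell\text{ affine},\ \ell(z)\le f(cz)\text{ for all }z\in\mathbb Z^n_+\}.$$
It is finite because $y$ is a convex combination of points of $\mathbb Z_+^n$. The map $f\mapsto E_cf$ is monotone, positively homogeneous and superadditive. Adding an affine function $f^0$ to $f$ adds $f^0(cy)$ to the envelope. For $n=0$ the envelope is the number $f(0)$.

For $t\in\mathbb Z$ let
$$u_t(s)=(t-s)^+,\qquad v_t(s)=\lceil (t-s)/2\rceil^+ .$$
For $S\subseteq M$ put $\varphi_S(s)=(b-a(M\setminus S)-s)^+$ in the ≥ case and $\varphi_S(s)=(s-b-a(M\setminus S))^+$ in the ≤ case. In both cases $\varphi_S$ is some $u_\beta$ plus an affine function. We omit the subscripts ≥ and ≤ in statements that apply to both.

The set $\mathcal Q^S$ is defined by $y\in\mathbb Z^n_+$ and $x(S_0)\ge\varphi_S(cy)$, and its convex hull is closed by Theorem 2.1(i). This gives the following.

**Observation 2.2.** $\operatorname{conv}(\mathcal Q^S)=\{(y,x): y\ge0,\ x(S_0)\ge E_c\varphi_S(y)\}$.

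We shall eliminate the integer variables one at a time. This destroys convexity, so we need a larger class of functions. Let $\mathcal C(t)$ be the cone of functions
$$f=f^0+\alpha v_t+\sum_{\beta\ge t}\gamma_\beta u_\beta,\tag{2}$$
where $f^0$ is affine, $\alpha\ge0$, and the $\gamma_\beta$ are nonnegative with finitely many nonzero. The *admissible cones* are
$$\mathcal K(t)=\{f\in\mathcal C(t):\gamma_t\ge\alpha\},\qquad \mathcal K(t,\lambda)=\{f\in\mathcal C(t):\gamma_t=\lambda\alpha\}\quad(\lambda\ge0).$$
Functions of $\mathcal C(t)$ whose pairs $(\alpha,\gamma_t)$ lie on one ray belong to a common admissible cone.

If we translate so that $t=0$ and subtract an affine function, (2) becomes
$$f(s)=\varepsilon\zeta(s)+\sum_{\beta\ge0}\gamma_\beta(s-\beta)^+,\qquad \varepsilon=\alpha/2.\tag{3}$$
Here $\zeta(s)=2v_0(s)+s$ is the distance from $s$ to $\{0,-2,-4,\dots\}$. Note that $\zeta(s)\equiv s\pmod 2$.

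**Lemma 2.3.** *Let $f\in\mathcal C(t)$ and $\gamma_\beta>0$. If $s_1,s_2,r$ are integers with $s_1<\beta<s_2$ and $0<r<s_2-s_1$, then*
$$f(s_1+r)+f(s_2-r)<f(s_1)+f(s_2).$$

*Proof.* Use the form (3), and assume by symmetry that $s_1+r\le s_2-r$. Every convex term satisfies the weak inequality, and $(s-\beta)^+$ satisfies the strict one. It remains to prove the weak inequality for $\zeta$.

If $s_2-r\ge0$, then $\zeta(s_2)-\zeta(s_2-r)=r\ge\zeta(s_1+r)-\zeta(s_1)$. Otherwise $\zeta(s_1+r)+\zeta(s_2-r)\le2$, while $\zeta(s_1)+\zeta(s_2)\ge1$. These two sums have the same parity, so the first does not exceed the second. □

## 3 Additivity of the envelope

### 3.1 Eliminating an integer variable

For a fixed $e\in\{1,2\}$, let
$$T_\sigma f(s)=\inf_{z\in\mathbb Z_+}\{f(s+ez)+\sigma z\}.$$
This is the usual dynamic programming step for a knapsack item of size $e$ and price $\sigma$, as in Gilmore and Gomory [5]. We show that the price can be shared among the summands of $f$ without loss.

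**Lemma 3.1.** *Let $f=f_1+\dots+f_p$ with $f_i\in\mathcal C(t)$, and suppose that $T_\sigma f$ is finite. There are $\sigma_1,\dots,\sigma_p$ with sum $\sigma$ such that $T_\sigma f=\sum_iT_{\sigma_i}f_i$ and the functions $T_{\sigma_i}f_i$ lie in a common cone $\mathcal C(t')$. If the $f_i$ lie in a common admissible cone, the $\sigma_i$ can be chosen so that the $T_{\sigma_i}f_i$ do too.*

*Proof.* If $f^0$ is affine with slope $\eta$, then $T_\sigma(f+f^0)=T_{\sigma+e\eta}f+f^0$. So we may assume that all the affine parts vanish. Then $f(s)=0$ for large $s$, and finiteness means $\sigma\ge0$.

Put $\Gamma_r=\sum_{\beta\ge r}\gamma_\beta$ and $f_{>r}=\sum_{\beta>r}\gamma_\beta u_\beta$. In the table below, $0\le\theta\le1$. For each $e$, the rows cover all $\sigma\ge0$.

| Row | $e$ | $\sigma$ | optimal $z$ | $T_\sigma f$ |
|---|---|---|---|---|
| 1 | 1 | $\Gamma_{r+1}+\theta\gamma_r$, $r\ge t$ | $u_r(s)$ | $\theta\gamma_ru_r+f_{>r}$ |
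| 2 | 1 | $\Gamma_t+\theta\alpha/2$ | $u_t(s)$ | $(\gamma_t+\theta\alpha/2)u_t+f_{>t}$ |
| 3 | 1 | $\Gamma_t+(1+\theta)\alpha/2$ | $2v_t(s)-u_t(s)$ | $\theta\alpha v_t+(\gamma_t+(1-\theta)\alpha/2)u_t+f_{>t}$ |
| 4 | 1 | at least $\Gamma_t+\alpha$ | $0$ | $f$ |
| 5 | 2 | $2\Gamma_{r+1}+\theta\gamma_r$, $r>t$ | $v_r(s)$ | $\theta\gamma_rv_r+f_{>r}$ |
| 6 | 2 | $2\Gamma_{r+1}+(1+\theta)\gamma_r$, $r>t$ | $v_{r-1}(s)$ | $(1-\theta)\gamma_rv_r+\theta\gamma_ru_r+f_{>r}$ |
| 7 | 2 | $2\Gamma_{t+1}+\theta(\alpha+\gamma_t)$ | $v_t(s)$ | $\theta(\alpha+\gamma_t)v_t+f_{>t}$ |
| 8 | 2 | $2\Gamma_{t+1}+\alpha+\gamma_t+\eta$, $0\le\eta\le\gamma_t$ | $v_{t-1}(s)$ | $(\alpha+\gamma_t-\eta)v_t+\eta u_t+f_{>t}$ |
| 9 | 2 | at least $2\Gamma_t+\alpha$ | $0$ | $f$ |

To verify the optimal $z$, note that the gain $f(s-1)-f(s)$ of a unit step ending at $s$ is $\Gamma_s$ for $s>t$. For $s=t,t-1,t-2,\dots$ it is alternately $\Gamma_t+\alpha$ and $\Gamma_t$.

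- In row 1, steps ending at or before $r$ gain at least $\sigma$, and later steps gain at most $\sigma$.
- In row 2, going from any $s<t$ to $t$ gains at least $\sigma(t-s)$, and later steps gain at most $\sigma$.
- In row 3, two consecutive steps gain at most $2\sigma$. A single step gains at least $\sigma$ if it ends in $\{t,t-2,\dots\}$, and at most $\sigma$ otherwise.
- In row 4, no step gains more than $\sigma$.
- In rows 5–9, the gain $f(s-2)-f(s)$ is nonincreasing in $s$, so it is optimal to stop where it crosses $\sigma$.

The last column follows by substitution.

Now choose a row containing $\sigma$. Outside rows 4, 8 and 9, define $\sigma_i$ by the same row, with the same $r$ and $\theta$, from the coefficients of $f_i$. In rows 4 and 9, give each $f_i$ its own threshold and share the excess equally. The formulas are linear in the coefficients, so both the prices and the functions add up as required. The new functions lie in a common cone $\mathcal C(t')$.

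These choices preserve admissibility. In rows 1, 2, 5, 6 and 7 the new pairs lie on one ray. In row 3 the pair $(\alpha,\gamma_t)$ undergoes a linear map that preserves the inequality $\gamma_t\ge\alpha$. In rows 4 and 9 nothing changes.

In row 8 we must write $\eta=\sum_i\eta_i$ with $0\le\eta_i\le\gamma_{it}$, where $(\alpha_i,\gamma_{it})$ is the pair of $f_i$. Writing $\eta=\theta\gamma_t$ and taking $\eta_i=\theta\gamma_{it}$ settles the cones $\mathcal C(t)$ and $\mathcal K(t,\lambda)$. For $\mathcal K(t)$, let $\omega_i=(\alpha_i+\gamma_{it})/2\le\gamma_{it}$ and $\omega=\sum_i\omega_i$. There are two cases.

- If $\eta=\theta\omega$ with $\theta\in[0,1]$, take $\eta_i=\theta\omega_i$. The new pairs $\omega_i(2-\theta,\theta)$ lie on one ray.
- If $\eta=\omega+\theta(\gamma_t-\omega)$ with $\theta\in[0,1]$, take $\eta_i=\omega_i+\theta(\gamma_{it}-\omega_i)$. Then $\eta_i\ge2\omega_i-\eta_i$, so the new functions lie in $\mathcal K(t)$. □

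The second operation is a change of unit. Let $k$ be a positive integer and write $t=k(q-1)+r$ with $1\le r\le k$. Then
$$u_t(k\,\cdot)=r\,u_q+(k-r)\,u_{q-1},\tag{4}$$
$$v_t(k\,\cdot)=\begin{cases}
\lceil \tfrac r2\rceil u_q+(\tfrac k2-\lceil \tfrac r2\rceil)u_{q-1}, & k\text{ even},\\[2pt]
v_q+\tfrac{k-1}2u_q, & k\text{ odd},\ r=k,\\[2pt]
v_{q-1}+\tfrac r2u_q+\tfrac{k-r-1}2u_{q-1}, & k\text{ odd},\ r\text{ even},\\[2pt]
v_{q-2}+\tfrac{r+1}2u_q+\tfrac{k-r-2}2u_{q-1}, & k\text{ odd},\ r\text{ odd},\ r<k.
\end{cases}\tag{5}$$
Indeed, all terms vanish for $s\ge q$. At $s=q-i$ with $i\ge1$, both sides of (4) equal $r+(i-1)k$, and both sides of (5) equal $\lceil (r+(i-1)k)/2\rceil$. All the coefficients are nonnegative. Identity (4) is the familiar one behind mixed integer rounding.

**Lemma 3.2.** *The map $f\mapsto f(k\,\cdot)$ sends each cone $\mathcal C(t)$ into some $\mathcal C(t')$, and each admissible cone into an admissible cone.*

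*Proof.* The case $k=1$ is trivial. By (4), the image of $u_\beta$ involves only functions $u_{q'}$ with $q'\ge q-1$ if $\beta\ge t$, and with $q'\ge q$ if $\beta\ge kq$. For even $k$, therefore, $\mathcal C(t)$ is sent into $\mathcal K(q-1)$.

For odd $k\ge3$, (5) shows that $\mathcal C(t)$ is sent into

- $\mathcal K(q)$ if $r=k$;
- $\mathcal K(q-2,0)$ if $r<k$ is odd;
- $\mathcal K(q-1)$ if $r\le k-3$ is even.

In the remaining case $r=k-1$, every $\beta>t$ satisfies $\beta\ge kq$. The image of $f$ then lies in $\mathcal C(q-1)$, and its coefficients on $v_{q-1}$ and $u_{q-1}$ are again $\alpha$ and $\gamma_t$. □

### 3.2 Two arbitrary capacities

**Lemma 3.3.** *Let $n=2$ and $f\in\mathcal C(t)$. Let $\ell$ be affine with $\ell(y)\le f(cy)$ on $\mathbb Z^2_+$, and let $F$ be the set of points of $\mathbb Z^2_+$ where equality holds. Suppose that either $\beta>t$ and $\gamma_\beta>0$, or $\beta=t$ and $\gamma_t>\alpha$. Then $u_\beta(cy)$ agrees on $F$ with an affine function of $y$.*

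*Proof.* Call $s(y)=cy-t$ the *level* of $y$. Pass to the form (3), shifting $\beta$ and adjusting $\ell$ accordingly. Then $\ell\ge0$ on $F$, and we must show that $(s(y)-\beta)^+$ is affine on $F$.

An affine dependence involves finitely many points. We may therefore discard the points of $F$ above an arbitrary level and assume that $F$ is finite. Let $\Pi=\operatorname{conv}(F)$. Call a point of $F$ *low* if its level is less than $\beta$, and *high* if it is greater. We may assume that both kinds occur. Lemma 2.3 and the validity of $\ell$ give the following.

(∗) If $A$ is low and $D$ is high, then $A+D$ is not the sum of two points of $\mathbb Z^2_+$ whose levels lie strictly between $s(A)$ and $s(D)$.

*Step 1: lattice points of $\Pi$.* Call a point of $\mathbb Z^2_+$ *exceptional* if its level is negative and odd. At such a point $\ell\le\varepsilon$. Let $\bar f$ be the convex function on $\mathbb R$ obtained from (3) by replacing $\zeta(s)$ by $s^+$. On the integers $\bar f\le f$, with equality except at negative odd arguments.

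The convex function $\Phi(y)=\bar f(s(y))-\ell(y)$ is nonpositive on $F$, hence on $\Pi$. It is nonnegative at non-exceptional points of $\mathbb Z^2_+$. So every non-exceptional lattice point of $\Pi$ belongs to $F$.

An interior point of $\Pi$ is a convex combination of all the points of $F$ with positive weights. Jensen's inequality is then strict for the term $\gamma_\beta(s-\beta)^+$, so $\Phi<0$ there. Thus every interior lattice point of $\Pi$ is exceptional.

*Step 2: $\Pi$ has no interior lattice point.* Suppose that $P$ is one. Consider the nondegenerate triangles $DAC$ with vertices in $F$ and $D$ high that contain $P$, but not on the side $AC$. Triangulating $\Pi$ from a highest vertex shows that one exists. Choose one of least area.

The side $DC$ contains no lattice point $P'$ other than its ends. Otherwise $C$ is not low, by (∗), so $s(P')>\beta$ and $P'$ is a high point of $F$ by Step 1. Then $P'AC$ or $DAP'$ would be a smaller triangle of the required kind. The same applies to $DA$.

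Choose unimodular affine coordinates with $A=(0,0)$, $C=(w,0)$ and $D=(\xi,H)$, where $w,H\ge1$. The presence of $P$ gives $H\ge2$. Lattice points of the triangle at heights $1,\dots,H-1$ are interior to it, and hence exceptional.

Put $\omega=s(D)$ if $s(D)\ge2$, and $\omega=3$ if $s(D)=1$. In the second case $\beta=0$, so $\gamma_0>2\varepsilon$ by hypothesis. In both cases
$$\ell(D)>\varepsilon\omega,\qquad \omega\ge2,\qquad \omega\equiv s(D)\pmod 2 .$$
A point of the triangle at height at least $H/2$ has $\ell\ge\ell(D)/2>\varepsilon$. So the triangle has no lattice point at height $j=\lceil H/2\rceil$.

Let $\rho_k\in\{0,\dots,H-1\}$ be the residue of $-\xi k$ modulo $H$. The section of the triangle at height $k$ starts at $\xi k/H$ and has length $w(H-k)/H$. It contains a lattice point if and only if $\rho_k\le w(H-k)$. With $i=H-j=\lfloor H/2\rfloor$ we get
$$wi<\rho_j\le H-1\le2i .$$
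Hence $w=1$ and $\rho_i=H-\rho_j<H-i$. So the triangle contains a lattice point $R$ at height $i$, and $R$ is exceptional.

Since $w=1$, we have $HR=n_AA+n_CC+iD$ for nonnegative integers $n_A,n_C$ with $n_A+n_C+i=H$. The integer
$$J=n_A\zeta(s(A))+n_C\zeta(s(C))+i\omega$$
satisfies $J\ge2i\ge H-1$ and $J\equiv Hs(R)\equiv H\pmod2$. Therefore $J\ge H$, and $H\ell(R)>\varepsilon J\ge\varepsilon H$. This contradicts $\ell(R)\le\varepsilon$.

*Step 3: conclusion.* The polygon $\Pi$ is not the special triangle of Theorem 2.1(ii), since the midpoint of a lowest and a highest vertex would contradict (∗). So $F$ lies on two parallel lattice lines. This is also true if $\Pi$ is a segment.

By (∗), a low and a high point on the same line are adjacent lattice points. A line containing both kinds thus contains exactly two points of $F$. Hence $(s-\beta)^+$ is affine on the part of $F$ in each line, and we are done if one of the lines contains at most one point of $F$.

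Otherwise we show that $F$ has only two levels, which also suffices. Let $\delta$ be the primitive direction of the lines, oriented so that $c\delta\ge0$. If $c\delta=0$, the claim is clear. If $c\delta>0$, let $A$ be a lowest and $D$ a highest point of $F$. Each line contains at least two points of $F$, so $A+\delta$ and $D-\delta$ lie in $\Pi$. By (∗), $s(D)-s(A)=c\delta$. Each line therefore contains exactly two points of $F$, at the levels $s(A)$ and $s(D)$. □

**Proposition 3.4.** *If $n=2$, then $E_c$ is additive on every admissible cone.*

*Proof.* Up to affine functions, $\mathcal K(t)$ is generated by $v_t+u_t$ and the $u_\beta$ with $\beta\ge t$. Likewise $\mathcal K(t,\lambda)$ is generated by $v_t+\lambda u_t$ and the $u_\beta$ with $\beta>t$. Let $g_0$ be the generator involving $v_t$, and let $g_1,\dots,g_q$ be finitely many of the others. By superadditivity, it suffices to prove
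$$E_c\Big(\sum_k\mu_kg_k\Big)\le\sum_k\mu_kE_cg_k\quad\text{for all }\mu\ge0.\tag{6}$$

The set $X=\{(y,w)\in\mathbb Z^2_+\times\mathbb R^{q+1}: w_k\ge g_k(cy),\ k=0,\dots,q\}$ is a linear image of a rational mixed-integer set, in which one extra integer variable models $v_t$. So $\operatorname{conv}(X)$ is a full-dimensional polyhedron. Its facets have the form $\ell(y)\le\sum_k\mu_kw_k$ with $\mu\ge0$.

Suppose that a facet has two positive coefficients $\mu_k$ and $\mu_{k'}$, where $k\ge1$. Lemma 3.3 applies to $f=\sum_i\mu_ig_i$ and $u_\beta=g_k$. It shows that all the points of $X$ on the facet satisfy an equation $w_k=\ell'(y)$ with $\ell'$ affine. This is impossible, since the equation of the facet involves $w_{k'}$.

So every facet involves at most one $w_k$. It follows that $(y,E_cg_0(y),\dots,E_cg_q(y))\in\operatorname{conv}(X)$ for every $y\ge0$. Evaluating the valid inequalities $\ell(y)\le\sum_k\mu_kw_k$ at this point gives (6). □

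**Example 3.1.** Proposition 3.4 does not extend to the whole cone $\mathcal C(t)$. Take $c=(3,5)$ and $y=(1,1)$, which is the average of $(0,1)$, $(3,0)$ and $(0,2)$. Then $E_cu_9(y)\le1$ and $E_cv_9(y)\le2/3$. But $12-4z_1-6z_2\le(u_9+v_9)(cz)$ on $\mathbb Z^2_+$, so $E_c(u_9+v_9)(y)\ge2$.

### 3.3 The additivity theorem

**Theorem 3.5.** *i) If $c$ satisfies* (H₂), *then $E_c$ is additive on every admissible cone.*

*ii) If $c$ is half-divisible, then $E_c$ is additive on every cone $\mathcal C(t)$.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial, and the case $n=2$ of (i) is Proposition 3.4. In all other cases $c_1\mid2c_j$ for every $j$. By Lemma 3.2 we may divide $c$ by its greatest common divisor. Then $e=c_1\in\{1,2\}$.

Write $c=(c_1,c')$ and $y=(y_1,y')$. The vector $c'$ inherits the hypothesis. An affine function $\ell'(z')-\sigma z_1$ is at most $f(cz)$ on $\mathbb Z^n_+$ if and only if $\ell'(z')\le T_\sigma f(c'z')$ on $\mathbb Z^{n-1}_+$. Hence
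$$E_cf(y)=\sup_\sigma\{E_{c'}(T_\sigma f)(y')-\sigma y_1\},\tag{7}$$
where $\sigma$ ranges over the prices for which $T_\sigma f$ is finite.

Let $f=\sum_if_i$ with all the $f_i$ in the cone under consideration. For each such $\sigma$, Lemma 3.1, the induction hypothesis and (7) give
$$E_{c'}(T_\sigma f)(y')-\sigma y_1=\sum_i\big(E_{c'}(T_{\sigma_i}f_i)(y')-\sigma_iy_1\big)\le\sum_iE_cf_i(y).$$
Thus $E_cf\le\sum_iE_cf_i$. The reverse inequality is superadditivity. □

## 4 The multi-item continuous knapsack sets

**Theorem 4.1.** *Suppose that $c_i\mid2c_j$ for all $i<j$, except possibly for $(i,j)=(n-1,n)$. Then both identities* (1) *hold for all $m$, $a$ and $b$.*

*Proof.* The inclusion "⊆" is clear. Since $\operatorname{conv}(\mathcal Y)$ is a polyhedron, it suffices to show that every valid inequality $\ell(y)\le hx$ for $\mathcal Y$, with $\ell$ affine, holds on the right-hand side of (1).

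As $x_0$ is unbounded, $h_0\ge0$. Let $0=\tau_0<\dots<\tau_p=h_0$ be the distinct numbers among $0$, $h_0$ and the $h_i$ lying between them. Put
$$\mu_k=\tau_k-\tau_{k-1},\qquad S^k=\{i\in M:h_i\ge\tau_k\},\qquad \kappa=\sum_{i:\,h_i<0}h_ia_i .$$
On $\mathcal B$ we have
$$hx=\sum_{k=1}^p\mu_kx(S^k_0)+\sum_{i:\,h_i<0}h_ix_i+\sum_{i:\,h_i>h_0}(h_i-h_0)x_i\ \ge\ \kappa+\sum_{k=1}^p\mu_kx(S_0^k).\tag{8}$$

Given $z\in\mathbb Z^n_+$, complete it greedily to a point $(z,x)\in\mathcal Y$. Start with $x_i=a_i$ for the $i\in M$ with $h_i\le0$, and all other variables at zero. Then raise the variables with $0<h_i<h_0$ in order of nondecreasing $h_i$, each up to its bound, and finally $x_0$. Stop as soon as the knapsack constraint holds. This point satisfies (8) with equality, and $x(S^k_0)=\varphi_{S^k}(cz)$ for every $k$. Therefore
$$\ell(z)\le\kappa+\sum_k\mu_k\varphi_{S^k}(cz)\quad\text{for all }z\in\mathbb Z^n_+ .\tag{9}$$

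All the functions $\varphi_S$ lie in $\mathcal K(t)$ when $t$ is small enough. Let $(y,x)$ belong to the right-hand side of (1). By (9), Theorem 3.5(i), Observation 2.2 and (8),
$$\ell(y)\le\kappa+\sum_k\mu_kE_c\varphi_{S^k}(y)\le\kappa+\sum_k\mu_kx(S^k_0)\le hx .\qquad\square$$

**Corollary 4.2.** *Under* (H₂), *every facet of $\operatorname{conv}(\mathcal Y)$ other than a bound is defined by an inequality $\ell(y)\le x(S_0)$ with $\ell$ affine and $S\subseteq M$.*

As in [13], there is a consequence for two-sided integer knapsack sets. We state it so that it can also be used in Section 6.

**Proposition 4.3.** *Suppose that one of the identities* (1) *holds for $m=1$ and all $a_1,b$, as it does under* (H₂). *Then for all integers $0<\beta<\beta'$,*
$$\operatorname{conv}\{y\in\mathbb Z^n_+:\beta\le cy\le\beta'\}=\operatorname{conv}\{y\in\mathbb Z^n_+:cy\ge\beta\}\cap\operatorname{conv}\{y\in\mathbb Z^n_+:cy\le\beta'\}.\tag{10}$$

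*Proof.* Let $y$ lie in the right-hand side, and put $a_1=\beta'-\beta$. In the ≥ case take $b=\beta'$ and $(x_0,x_1)=(0,\beta'-cy)$. In the ≤ case take $b=\beta$ and $(x_0,x_1)=(0,cy-\beta)$. Then $(y,x)\in\mathcal B$.

Extend the integer points in the two representations of $y$ by the same formula for $x$. This shows that $(y,x)$ lies in both $\operatorname{conv}(\mathcal Q^\emptyset)$ and $\operatorname{conv}(\mathcal Q^{\{1\}})$, so it is a convex combination of points of $\mathcal Y$. Each of these points has $x_0=0$ and a tight knapsack constraint, so its integer part $z$ satisfies $\beta\le cz\le\beta'$. The other inclusion is trivial. □

## 5 Inequalities and an extended formulation for half-divisible capacities

In this section $c$ is half-divisible. By Observation 2.2 and Theorem 4.1, describing the hulls amounts to computing $E_cu_\beta$.

Let $d_j=\gcd(c_j,\dots,c_n)$, $d_{n+1}=d_n$ and $k_j=d_{j+1}/d_j$. Then $c_j\in\{d_j,2d_j\}$. For a given $y\ge0$, let $U_j(t)$ and $V_j(t)$ be the envelopes of $u_t$ and $v_t$ for the vector $(c_j,\dots,c_n)/d_j$, evaluated at $(y_j,\dots,y_n)$. In particular,
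$$U_{n+1}(t)=t^+,\qquad V_{n+1}(t)=\lceil t/2\rceil^+ .$$
Let $\bar U_j(t)$ and $\bar V_j(t)$ be the right-hand sides of (4) and (5) for $k=k_j$, with each $u_i$ replaced by $U_{j+1}(i)$ and each $v_i$ by $V_{j+1}(i)$.

**Proposition 5.1.** *Let $c$ be half-divisible. If $c_j=d_j$, then*
$$U_j(t)=\max\{0,\ \bar U_j(t)-y_j\},\qquad V_j(t)=\max\{0,\ \tfrac12(\bar U_j(t)-y_j),\ \bar V_j(t)-y_j\}.\tag{11}$$
*If $c_j=2d_j$, then*
$$U_j(t)=\max\{0,\ \bar V_j(t)-y_j,\ \bar U_j(t)-2y_j\},\qquad V_j(t)=\max\{0,\ \bar V_j(t)-y_j\}.\tag{12}$$
*If $\beta=d_1(q-1)+r$ with $1\le r\le d_1$, then*
$$E_cu_\beta(y)=rU_1(q)+(d_1-r)U_1(q-1).\tag{13}$$

*Proof.* Theorem 3.5(ii), applied to (4) and (5), gives (13). It also shows that $\bar U_j(t)$ and $\bar V_j(t)$ are the envelopes of $u_t$ and $v_t$ for the vector $(c_{j+1},\dots,c_n)/d_j$.

By the table in Lemma 3.1, $T_\sigma u_t$ and $T_\sigma v_t$ are piecewise linear in $\sigma\ge0$ and constant after their last breakpoints. The values at the breakpoints are as follows.

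- For $e=1$, $T_\sigma u_t$ equals $0,u_t$ at $\sigma=0,1$, and $T_\sigma v_t$ equals $0,\frac12u_t,v_t$ at $\sigma=0,\frac12,1$.
- For $e=2$, $T_\sigma u_t$ equals $0,v_t,u_t$ at $\sigma=0,1,2$, and $T_\sigma v_t$ equals $0,v_t$ at $\sigma=0,1$.

By Theorem 3.5(ii), the expression in (7) is affine in $\sigma$ between consecutive breakpoints, and it is nonincreasing after the last one. Its supremum is thus attained at a breakpoint, which gives (11) and (12). □

All the coefficients in (4) and (5) are nonnegative. Selecting one term in each maximum therefore gives an affine lower bound on $E_cu_\beta$, and $E_cu_\beta$ is the maximum of these finitely many bounds. We call the resulting inequalities $\ell(y)\le x(S_0)$ the *selection inequalities*.

**Theorem 5.2.** *Let $c$ be half-divisible. In both the ≥ and the ≤ case:*

*i) $\operatorname{conv}(\mathcal Y)$ is described by the bounds and the selection inequalities;*

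*ii) each $\operatorname{conv}(\mathcal Q^S)$ has an extended formulation with at most $8n$ additional variables and $O(n)$ inequalities;*

*iii) separation over $\operatorname{conv}(\mathcal Y)$ can be carried out in $O(mn+m\log m)$ arithmetic operations, integer division included.*

*Proof.* Part (i) follows from Theorem 4.1, Observation 2.2 and Proposition 5.1.

For (ii), let $t_j=\lceil\beta/d_j\rceil$ and $W_j=\{t_j-3,\dots,t_j\}$. For $t\in W_j$, the nonzero terms of $\bar U_j(t)$ and $\bar V_j(t)$ have their arguments in $W_{j+1}$. Indeed, $q=\lceil t/k_j\rceil\le t_{j+1}$, and:

- if $k_j=1$, only the argument $t$ occurs;
- if $k_j=2$, only $q$ and $q-1$ occur, and $q\ge t_{j+1}-2$;
- if $k_j\ge3$, only $q$, $q-1$ and $q-2$ occur, and $q\ge t_{j+1}-1$.

Introduce variables for $U_j(t)$ and $V_j(t)$, $t\in W_j$, $j\le n$. Replace each maximum in (11) and (12) by one lower bound for each of its terms. The true values are feasible, and by backward induction on $j$ every feasible solution dominates them. Together with (13) and Observation 2.2, this gives the formulation. It also shows that $E_cu_\beta(y)$ and a maximizing selection can be computed in $O(n)$ operations. The coefficients of the selected inequality are obtained in one further pass.

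For (iii), we sort by the ratios $x_i/a_i$, as Chen and Dai [2] do. Fix $(y,x)\in\mathcal B$. Since $u_{\beta-1}+u_{\beta+1}\ge2u_\beta$, Theorem 3.5 shows that $E_cu_\beta(y)$ is convex in $\beta$. The violation $E_c\varphi_S(y)-x(S_0)$ therefore has the form $\Psi(a(S))-x(S)$ with $\Psi$ convex on $\mathbb Z$.

Let $S^*$ maximize the violation, and let $\lambda$ be a subgradient of $\Psi$ at $a(S^*)$. The set $\{i:x_i<\lambda a_i\}$ maximizes $\lambda a(S)-x(S)$, so its violation is at least that of $S^*$. Hence it suffices to test the $m+1$ initial segments of the sorted order. □

**Example 5.1.** Consider
$$2y_1+5y_2+10y_3+x\ge17,\qquad y\in\mathbb Z^3_+,\ x\ge0 .$$
Here $(d_1,d_2,d_3)=(1,5,10)$. Formulas (4) and (5) give
$$\bar V_1(17)=V_2(3)+U_2(4)+U_2(3),$$
$$\bar V_2(3)=U_3(2),\qquad \bar U_2(4)=2U_3(2),\qquad \bar U_2(3)=U_3(2)+U_3(1).$$
Selecting $U_3(2)\ge2-y_3$ and $U_3(1)\ge0$, we get
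$$V_2(3)\ge2-y_2-y_3,\qquad U_2(4)\ge4-y_2-2y_3,\qquad U_2(3)\ge2-y_2-y_3 .$$
Then $x\ge U_1(17)\ge\bar V_1(17)-y_1$ yields
$$y_1+3y_2+4y_3+x\ge8 .$$
This defines a facet. It is tight at the affinely independent points $(y,x)=(0,0,2,0)$, $(1,1,1,0)$, $(4,0,1,0)$ and $(3,0,1,1)$.

## 6 Other capacities

### 6.1 Necessity of half-divisibility

**Proposition 6.1.** *Suppose that $i<j<l$, that $c_i\nmid2c_j$, and that $c_l\ge2\operatorname{lcm}(c_i,c_j)$. Then each identity in* (1) *fails for $m=1$ and some $a_1,b$.*

*Proof.* By Proposition 4.3 it suffices to contradict (10). Write $c_i=pd$ and $c_j=qd$ with $\gcd(p,q)=1$, so that $p\ge3$. Let $\beta$ be the least multiple of $d$ greater than $c_l$, and let $\beta'=\beta+d$. Unit vectors are denoted by $\mathbf e_i$.

Every integer at least $(p-1)(q-1)$ is a nonnegative integer combination of $p$ and $q$, and $\beta/d>2pq$. So among the points of $\mathbb Z^n_+$ supported on $\{i,j\}$ there is a point $P'$ with $cP'=\beta'$, and a point $P$ with $cP=\beta-pqd$. Let $L$ be the segment joining $P+q\mathbf e_i$ and $P+p\mathbf e_j$, and let $z$ be its midpoint. On $L$ we have $cy=\beta$.

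For small $\epsilon>0$, let
$$y^*=(1-\epsilon)z+\epsilon(\mathbf e_i+\mathbf e_l).$$
This point lies in $\operatorname{conv}\{y\in\mathbb Z_+^n:cy\ge\beta\}$. Define $z'$ by
$$y^*=\epsilon\,\mathbf e_l+p\epsilon P'+(1-(p+1)\epsilon)z' .$$
Then $z'$ is supported on $\{i,j\}$, $cz'=\beta$, and $z'\to z$ as $\epsilon\to0$. So $z'\in L$ for small $\epsilon$, and $y^*$ also lies in $\operatorname{conv}\{y\in\mathbb Z_+^n:cy\le\beta'\}$.

However, a point $y\in\mathbb Z^n_+$ supported on $\{i,j,l\}$ with $y_l\ge1$ has either $cy=c_l<\beta$ or $cy\ge c_l+3d>\beta'$. Since $y^*_l>0$, the point $y^*$ is not in the left-hand side of (10). □

For each $k\ge3$ the proposition applies to $c=(k,\,k+1,\,2k(k+1))$. This vector satisfies $c_i\mid kc_j$ for all $i<j$, and it has only one non-dividing pair. So in Theorem 4.1 the factor 2 cannot be increased, (H₂) cannot be replaced by (H₃), and the position of the exempt pair matters.

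**Theorem 6.2.** *i) A vector $c$ is half-divisible if and only if* (1) *holds for $(c_1,\dots,c_n,kc_n)$ for all positive integers $k$ and all $m,a,b$.*

*ii) Suppose that $n\ge3$, that $c_n\ge2c_{n-2}c_{n-1}$, and that $c_i\mid2c_n$ for $i\le n-2$. Then* (1) *holds for all $m,a,b$ if and only if $c$ satisfies* (H₂).

*Proof.* If $c$ is half-divisible, so is $(c_1,\dots,c_n,kc_n)$, and Theorem 4.1 applies. Otherwise Proposition 6.1 applies for large $k$. This proves (i).

In (ii), sufficiency is Theorem 4.1. A pair $i<j$ violating (H₂) must have $j<n$. Then $2\operatorname{lcm}(c_i,c_j)\le c_n$, and Proposition 6.1 applies with $l=n$. □

### 6.2 The number of distinct coefficients

Every vector satisfies (H$_\nu$) for some $\nu\le n$. The next result improves the bound $2^n-n$ of [3] whenever $\nu\le n-2$. Its proof combines Section 3.1 with the classical parity argument associated with Doignon's theorem [4].

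**Theorem 6.3.** *Suppose that $c$ satisfies* (H$_\nu$), *where $1\le\nu\le n$. In a facet-defining inequality of $\operatorname{conv}(\mathcal Y)$, the coefficients of the continuous variables take at most $2^{\nu+1}$ distinct nonzero values.*

*Proof.* Let $\ell(y)\le hx$ define a facet other than a bound, and let $F$ be the set of points of $\mathcal Y$ on it. Since $\operatorname{conv}(\mathcal Y)$ is full-dimensional, $F$ spans a hyperplane. We use (8) and (9), which were derived without any assumption on $c$.

On $F$, equality holds in (8) and (9), and $x(S_0^k)=\varphi_{S^k}(cy)$ for all $k$. If $h_i<0$ or $h_i>h_0$ for some $i$, a bound on $x_i$ would be tight throughout $F$. Hence $\kappa=0$, and $p$ is the number of distinct nonzero entries of $h$.

Eliminate $y_1,\dots,y_{n-\nu}$ as in the proof of Theorem 3.5, starting from the summands $\mu_k\varphi_{S^k}$. As the price of $y_j$, use the negative of its coefficient in $\ell$. We obtain functions $f_1,\dots,f_p$ in a common cone $\mathcal C(t)$, linear forms $L_1,\dots,L_p$ in the eliminated variables, and a nonzero integer linear form $s$ in the last $\nu$ variables. On $\mathbb Z^n_+$ they satisfy
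$$\mu_k\varphi_{S^k}(cy)+L_k(y)\ge f_k(s(y)),\qquad f(s(y))\ge\ell(y)+\sum_kL_k(y),$$
where $f=\sum_kf_k$ and the affine function $\ell+\sum_kL_k$ depends only on the last $\nu$ variables. Summation shows that all these inequalities are tight on $F$.

Split $F$ into at most $2^\nu$ classes according to the parities of the last $\nu$ integer variables. Suppose that two points of one class have $s$-values $s_1<s_2$. The midpoint of their last $\nu$ coordinates is integral, so
$$f(s_1)+f(s_2)\le2f\big((s_1+s_2)/2\big).$$
By Lemma 2.3, no $\beta$ for which $u_\beta$ occurs in $f$ lies strictly between $s_1$ and $s_2$. Each such $u_\beta(s)$ is thus an affine function of $s$ on each class. Counting one more dimension for $v_t(s)$, the restrictions to $F$ of $1,s,f_1(s),\dots,f_p(s)$ span a space of dimension at most $2^{\nu+1}+1$.

These are also the restrictions of the $p+2$ affine functions $1$, $s$ and $\mu_kx(S^k_0)+L_k(y)$. Those functions are linearly independent, because the sets $S_0^k$ are nonempty, distinct and nested. As $F$ spans a hyperplane, their restrictions span a space of dimension at least $p+1$. Hence $p\le2^{\nu+1}$. □

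## 7 Conclusion

The decomposition (1) does not require a divisibility chain. It is enough that each capacity divide twice every larger one, and the two largest capacities need not be related to each other. Half-divisibility is the exact condition under which the decomposition survives appending any multiple of the largest capacity. Under that condition, a recursion of linear size yields all the inequalities, extended formulations of the single-item sets, and a separation algorithm.

Three questions remain open here. Theorem 6.2 does not classify all the individual vectors that satisfy (1), and in particular says nothing when three or more capacities are all close together. When $c$ satisfies (H₂) but is not half-divisible, we have reduced $\operatorname{conv}(\mathcal Y)$ to the single-item hulls but have not listed their facets. Finally, Lemma 3.1 uses the absence of upper bounds on the integer variables, and we make no claim for the bounded case.
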